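# Pixelwise convergence of nonlinear conjugate gradients for large scale optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theorems for conjugate gradient (CG) methods concern a Euclidean ball. For an image with $n$ pixels, they therefore ask for an initial error of order $n^{-1/2}$ per pixel. We determine what happens when the error per pixel is small but independent of $n$. For local problems with a diffuse Hessian spectrum in $[\mu,L]$, CG with Newton's step and Daniel's rule converges in the maximum norm, uniformly in $n$, without line search or restarts. For $n^{1/10}$ iterations its rate is arbitrarily close to the Chebyshev rate, and the same holds for five other classical rules. If finitely many pixels produce a larger eigenvalue $\Lambda$, there is a sharp transition at $\Lambda=L+\mu$. Below it, convergence remains uniform. Above it, the maximum error is amplified by $n^{\sigma+o(1)}$, with an explicit $\sigma<1/2$. We verify the hypotheses for Poisson deblurring of random images, and show that one dark pixel can make the method break down from starting points of any fixed pixelwise accuracy.

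## 1 Introduction

Carlsson, Nikitin, Troedsson and Wendt [1] show that the bilinear Hessian makes Newton's step rule and Daniel's CG rule [2] affordable for imaging problems with $10^8$ unknowns. The resulting method, BH-CG, has no parameters and no line search. They prove local convergence of its gradient descent counterpart and leave that of BH-CG open.

At this scale, a local theorem of the usual kind says little. In the Poisson problem of [1], the boundary of the domain is at Euclidean distance $O(1)$ from the minimizer, while an initial guess with error $\delta$ per pixel is at distance $\delta\sqrt n$. What one needs is a neighborhood in the maximum norm whose radius does not depend on $n$. The obstacle is that the CG coefficients are averages over the image, so they do not react to what happens in a few pixels.

In this work we prove that such a neighborhood exists for statistically homogeneous problems and typical initial errors, and we find the rate of convergence in it. We also find the threshold at which a local defect destroys it, and the power of $n$ by which it then shrinks.

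The classical theory concerns a fixed dimension. Cohen [3] proved $n$-step quadratic convergence with restarts, and Crowder and Wolfe [4] and Powell [5] showed that convergence without restarts can be merely linear. On the whole class of smooth strongly convex functions, Fletcher–Reeves and Polak–Ribière need not improve on steepest descent [6]. Acceleration can be guaranteed by modifying the method [7]. Size independent convergence is classical for Newton's method [8], but we know of no such result in the maximum norm for nonlinear CG.

Our proof treats the iteration as a perturbed Lanczos process, as Paige [9] and Greenbaum [10] did for rounding errors. Chen and Trogdon [11] showed that a regular spectral measure stabilizes that process, for perturbations that are small in terms of the number of steps. Here the perturbation has a fixed size and the number of steps is unbounded. Our main step is a version of the Erdős–Turán bound for orthogonal polynomials [12] that survives such perturbations. We combine it with a transfer matrix argument in the manner of Last and Simon [13], and with a conserved quantity of the type known from the discrete Neumann system [14]. For Green functions in linear CG, see [15].

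Section 2 gives the setting and Section 3 the results. The proofs occupy Sections 4–6, and Section 7 concludes.

## 2 Large scale problems

### 2.1 The methods

Let $\Gamma$ be a set of $n$ pixels and let $\mathbb X=\mathbb R^\Gamma$, with $\langle x,y\rangle=n^{-1}\sum_\gamma x_\gamma y_\gamma$. Thus $\|x\|$ is the root mean square, and $\|x\|\le\|x\|_\infty\le\sqrt n\|x\|$. The induced norms of a symmetric operator satisfy $\|\cdot\|\le\|\cdot\|_\infty$.

Let $H|_x$ be the Hessian operator of $f$ and $\mathcal H|_x(s,t)=\langle H|_xs,t\rangle$ its bilinear Hessian. With $g_k=\nabla f|_{x_k}$ and $y_k=g_{k+1}-g_k$, consider
$$s_0=-g_0,\qquad x_{k+1}=x_k+\alpha_ks_k,\qquad s_{k+1}=-g_{k+1}+\beta_ks_k .$$
BH-CG uses Newton's step and Daniel's rule,
$$\alpha_k=-\frac{\langle g_k,s_k\rangle}{\mathcal H|_{x_k}(s_k,s_k)},\qquad \beta_k=\frac{\mathcal H|_{x_{k+1}}(g_{k+1},s_k)}{\mathcal H|_{x_{k+1}}(s_k,s_k)}.$$
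More generally, a *CG method* takes $\alpha_k$ from Newton's rule or from exact line search (the first stationary point on the ray). It takes $\beta_k$ from Daniel's rule or from one of
$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \frac{\|g_{k+1}\|^2}{\langle s_k,y_k\rangle},\quad \frac{\langle g_{k+1},y_k\rangle}{\|g_k\|^2},\quad \frac{\langle g_{k+1},y_k\rangle}{\langle s_k,y_k\rangle},\quad \frac{\langle g_{k+1},y_k\rangle}{\langle s_k,y_k\rangle}-\frac{2\|y_k\|^2\langle g_{k+1},s_k\rangle}{\langle s_k,y_k\rangle^2}.$$
These are the rules of Fletcher–Reeves, Dai–Yuan, Polak–Ribière, Hestenes–Stiefel and Hager–Zhang, all compared in [1]. The iteration stops if $g_k=0$, and a vanishing $s_k$ is replaced by $-g_k$.

### 2.2 Assumptions

Fix $0<\mu<L$, $M\ge1$ and $d\ge1$. For each compact interval $\Sigma\subset(\mu,L)$, fix also numbers $\kappa_\Sigma>0$ and $n_\Sigma$. Let $\hat x$ be a critical point of $f$, put $A=H|_{\hat x}$, and start from
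$$x_0=\hat x+\delta w,\qquad \|w\|_\infty\le1 .$$

**Assumption 1.**

1. *Smoothness.* The spectrum of $A$ lies in $[1/M,M]$. For $\|x-\hat x\|_\infty\le1/M$, the function $f$ is $C^2$ and $\|H|_x-A\|_\infty\le M\|x-\hat x\|_\infty$.
2. *Locality.* $A=B+V$, where $B$ is symmetric with spectrum in $[\mu,L]$ and $V$ has at most $M$ nonzero entries. The off-diagonal entries of $A$ and $B$ are supported on the edges of a graph on $\Gamma$ whose balls of radius $k$ have at most $M(k+1)^d$ points.
3. *Diffuseness.* If $n\ge n_\Sigma$, every interval $I\subset\Sigma$ of length $n^{-1/4}$ satisfies $\|\mathbf 1_I(A)w\|^2\ge\kappa_\Sigma|I|$.

We call $V$ the *defect*. Throughout, $C$ denotes large constants that depend only on $\mu,L,M,d,(\kappa_\Sigma)$ and the tolerance $\epsilon$ or $\eta$ in use. Lower bounds on $n$ may also depend on $(n_\Sigma)$. We write $\asymp$ for equality up to such constants.

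**Proposition 1.** *Let $P$ be a polynomial of degree at most $m$, and let $\Lambda$ be the largest eigenvalue of $A$.*

*(a) $\|P(A)\|_\infty\le C(m+1)^{d/2}\max_{\operatorname{spec}A}|P|$.*

*(b) If $\|e\|_\infty\le1/C$, then $\|\nabla f|_{\hat x+e}-Ae\|\le M\|e\|_\infty\|e\|$ and $\|\nabla f|_{\hat x+e}\|\asymp\|e\|$. Both statements also hold in the maximum norm.*

*(c) If $A\psi=\lambda\psi$ with $\lambda\ge L+\mu$ and $\sum\psi_\gamma^2=1$, then $\sum|\psi_\gamma|\le C$. If $\Lambda\ge L+\mu$, then*
$$\|P(A)\|_\infty\le C\max_{[L+\mu,\Lambda]}|P|+C(m+1)^{d/2}\max_{[0,L+\mu]}|P| .$$

*Proof.* A row of $P(A)$ has at most $M(m+1)^d$ nonzero entries, and its $\ell^2$ norm is at most $\max_{\operatorname{spec}A}|P|$. This gives (a), and the same bound holds for $B$.

Applying (a) to $A^{-1}=M^{-1}\sum_m(1-A/M)^m$ gives $\|A^{-1}\|_\infty\le C$. Part (b) follows by integrating the Hessian from $\hat x$ to $\hat x+e$.

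In the same way, $(\lambda-B)^{-1}=\sum_m\lambda^{-m-1}B^m$ is bounded on $\ell^\infty$, and by symmetry on $\ell^1$. Since $\psi=(\lambda-B)^{-1}V\psi$, we get $\sum|\psi_\gamma|\le C$. Let $\Pi$ be the spectral projection onto the eigenvalues $\lambda\ge L+\mu$, of which there are at most $M$. On the support of a row of $P(A)$, estimate the row of $P(A)\Pi$ in $\ell^1$ and that of $P(A)(1-\Pi)$ in $\ell^2$. This gives (c). ∎

### 2.3 An example: the Poisson likelihood

Let $\Gamma=\{0,\dots,N-1\}^d$. Let $T$ be periodic convolution with a fixed, finitely supported kernel $h\ge0$ such that $\sum h_\gamma=1$ and $\tau:=\min|\hat h|>0$. Given positive counts $c$, put
$$f(x)=\frac1n\sum_\gamma\Big((Tx)_\gamma-c_\gamma\log (Tx)_\gamma\Big).$$
Then $\hat x=T^{-1}c$ and $H|_x=T^*\operatorname{diag}(c/(Tx)^2)T$.

Let $v_\gamma=\varphi(\gamma/N)\zeta_\gamma$, where $\varphi$ is positive and continuous on $[0,1]^d$ and the $\zeta_\gamma$ are independent and uniform on $[\zeta_-,\zeta_+]$, with $0<\zeta_-<\zeta_+$. The test images of [1] have $\varphi=1$ and $[\zeta_-,\zeta_+]=[1,5]$.

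We take $c=Tv$, except at a bounded number of *defective* pixels, where $c_\gamma$ has prescribed values in a fixed compact subset of $(0,\infty)$. Then $B=T^*\operatorname{diag}(1/Tv)T$ has its spectrum in $[\mu,L]$, where
$$\mu=\frac{\tau^2}{\zeta_+\max\varphi},\qquad L=\frac1{\zeta_-\min\varphi}.$$

## 3 Size independent convergence and its breakdown

Write $e_k=x_k-\hat x$. The Green function $G$ of $[\mu,L]$ vanishes on that interval, and elsewhere on $\mathbb R$ it equals
$$G(\lambda)=\operatorname{arcosh}\frac{|2\lambda-L-\mu|}{L-\mu}.$$
Put $G_0=G(0)=G(L+\mu)$. Then $e^{-G_0}=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ is the Chebyshev rate.

**Theorem 1.** *Let Assumption 1 hold with $V=0$. For every $\epsilon>0$ there are $\delta_0>0$, $C$ and $n_0$ such that, if $0<\delta\le\delta_0$ and $n\ge n_0$, every CG method is well defined for $k\le n^{1/10}$ and satisfies there*
$$C^{-1}\delta e^{-(G_0+\epsilon)k}\le\|e_k\|\le\|e_k\|_\infty\le C\delta e^{-(G_0-\epsilon)k}.$$

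Thus all six rules accelerate in every pixel, from Euclidean distance of order $\sqrt n$. None is superlinear in this range, and exact line search does not improve the rate.

When $\Lambda>L+\mu$, define
$$\sigma=\frac12\Big(1-\frac{G_0}{G(\Lambda)}\Big)\in\Big(0,\frac12\Big).$$

**Theorem 2.** *Let Assumption 1 hold. For every $\epsilon>0$ there are $\delta_0,r>0$, $C$ and $n_0$ such that the following holds for $0<\delta\le\delta_0$ and $n\ge n_0$.*

*(a) If $\Lambda\le L+\mu-\epsilon$, then BH-CG satisfies $\|e_k\|_\infty\le C\delta e^{-k/C}$ for all $k\ge0$.*

*(b) If $\Lambda\ge L+\mu+\epsilon$ and $\delta\le n^{-\sigma-2\epsilon}$, then BH-CG converges to $\hat x$ and $\sup_k\|e_k\|_\infty\le\delta n^{\sigma+\epsilon}$.*

*(c) Suppose that $\Lambda\ge L+\mu+\epsilon$, and that an eigenvector $\psi$ for $\Lambda$ with $\sum\psi_\gamma^2=1$ satisfies*
$$\Big|\sum_\gamma\psi_\gamma w_\gamma\Big|\ge1/M.\tag{1}$$
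*Then every CG method has an iterate with $\|e_k\|_\infty\ge\min(r,\delta n^{\sigma-\epsilon})$.*

Part (a) includes the case $V=0$. Above the threshold, the pixelwise accuracy needed to stay near $\hat x$ is $n^{-\sigma+o(1)}$. For instance, $L=100\mu$ and $\Lambda=2L$ give $\sigma\approx0.44$.

**Theorem 3.** *Consider the example of Section 2.3.*

*(a) Let $w$ be uniform on $[-1,1]^\Gamma$ and independent of $v$. With probability tending to one as $N\to\infty$, Assumption 1 holds with nonrandom constants independent of $N$. Condition (1) fails with probability at most $\sqrt2/M$, and $M$ may be taken arbitrarily large.*

*(b) There is $c_*>0$ with the following property. Suppose that there is one defective pixel, with count $c_*$. For every $\delta>0$, with probability tending to one, there is a point with $\|x_0-\hat x\|_\infty\le\delta$ from which BH-CG leaves the domain of $f$.*

**Example (continued).** Put $h_2=\sum h_\gamma^2$. Then $h_2/\min c\le\Lambda\le1/\min c$. If all defective counts exceed $1/(L+\mu)$ by a fixed margin, BH-CG converges from all but a vanishing fraction of a cube of fixed radius. One count below $h_2/(L+\mu)$ by a fixed margin puts the problem above the threshold. ◇

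## 4 The three-term recurrence

Define $t_k=\|g_{k+1}\|/\|g_k\|$ and
$$q_k=(-1)^k\frac{g_k}{\|g_k\|},\qquad a_k=\frac1{\alpha_k}+\frac{t_{k-1}^2}{\alpha_{k-1}},\qquad b_{k+1}=\frac{t_k}{\alpha_k},\qquad b_0=0.$$
Terms with negative indices are omitted. Define $p_k$ by
$$b_{k+1}q_{k+1}=(A-a_k)q_k-b_kq_{k-1}+p_k.\tag{2}$$
For quadratic $f$ one has $p_k=0$, and (2) is the Lanczos process.

Let $J_k$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{k-1}$ and off-diagonal $b_1,\dots,b_{k-1}$. Consider the scalar recurrence $b_{k+1}X_{k+1}=(\lambda-a_k)X_k-b_kX_{k-1}$. Let $P_k(\lambda)$ be its solution with $P_0=1$, and let $R_{k,j}(\lambda)$, $k\ge j$, be its solution with $R_{j,j}=0$ and $R_{j+1,j}=1/b_{j+1}$. These are polynomials of degrees $k$ and $k-j-1$, and
$$q_k=P_k(A)q_0+\sum_{j<k}R_{k,j}(A)p_j,\qquad |P_k(0)|=\frac{\|g_0\|}{\|g_k\|}.\tag{3}$$
For $j<k$, Cramer's rule gives
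$$(\lambda-J_k)^{-1}_{0,j}=\frac{R_{k,j}}{P_k},\qquad(\lambda-J_k)^{-1}_{j,j}=\frac{P_jR_{k,j}}{P_k},\qquad(\lambda-J_k)^{-1}_{j,k-1}=\frac{P_j}{b_kP_k}.\tag{4}$$
Constancy of the Wronskian gives
$$R_{k,j}=P_jR_{k,0}-R_{j,0}P_k.\tag{5}$$
We measure the nonlinearity by $\rho_k=\|e_k\|_\infty+\|s_k\|_\infty$ and $\bar\rho_k=\rho_k+\dots+\rho_{k-3}$.

We use three classical facts.

- **Boole's identity** [16]. If $w_i>0$, the set of real $\lambda$ with $|\sum w_i/(\lambda-z_i)|>t$ has measure $2\sum w_i/t$. Hence, for real weights with $\sum|w_i|\le1$, it has measure at most $4/t$.
- **Remez's inequality** [17]. Given $\eta>0$, there is $\theta>0$ such that a polynomial of degree $m$, bounded by $1$ on $[\mu,L]$ outside a set of measure $10\theta$, is bounded by $e^{\eta m}$ on $[\mu,L]$. By Chebyshev's extremal property, it is then bounded by $e^{(G(\lambda)+\eta)m}$ on $\mathbb R$.
- **Decay of inverses** [18]. Let $J$ be symmetric and tridiagonal, with spectrum in an interval whose Green function is $\tilde G$. Then $|(\lambda-J)^{-1}_{i,j}|\le Ce^{-\tilde G(\lambda)|i-j|}$, uniformly for bounded real $\lambda$ away from that interval.

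**Proposition 2.** *Let $0<\eta<G_0/4$. There are $D$, $\epsilon_1>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $K\le n^{1/10}$. Suppose that a CG method is defined, with $g_k\ne0$, for $k\le K$, and that*
$$\sum_{k\le K}\big(\rho_k^{1/2}+\|Vq_k\|\big)\le\epsilon_1.\tag{6}$$
*Then the next step is defined, and $\alpha_k,\beta_k,t_k\in[1/D,D]$ for $k\le K$. For $0\le j<k\le K+1$, the zeros of $P_k$ and $R_{k,j}$ lie in $(0,L+\mu)$, and*
$$|P_k(\lambda)|\le Ce^{(G(\lambda)+\eta)k},\qquad|R_{k,j}(\lambda)|\le Ce^{(G(\lambda)+\eta)(k-j)}\qquad(\lambda\in\mathbb R),\tag{7}$$
$$|R_{k,j}(\lambda)|\asymp\Big|\frac{P_k(\lambda)}{P_j(\lambda)}\Big|\ge C^{-1}e^{(G(\lambda)-\eta)(k-j)}\qquad(\lambda\in\{0\}\cup[L+\mu,M]),\tag{8}$$
$$\|p_j\|_\infty\le C\bar\rho_j^2/\|g_j\|,\qquad\rho_k\le C\|g_k\|\max_{i\le k}\|q_i\|_\infty.\tag{9}$$

*Proof.* Choose $\theta<\min(\mu,L-\mu)/2$ as in Remez's inequality, and so small that the Green function of $[\mu-\theta,L+\theta]$ is at least $G-\eta$ at the points in (8). We argue by induction on $K$, with the hypothesis
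$$\alpha_k,\beta_k,t_k\in[1/D,D]\quad(k<K),\qquad\|s_k\|\le D\|g_k\|\quad(k\le K).\tag{10}$$
Until the last step, $O(\cdot)$ may depend on $D\ge2M$, but $C$ does not. The number $\epsilon_1$ is chosen after $D$.

**Step 1: local identities.** If $0<\alpha_k\le D$, the Hessian along the step is $A+O(\rho_k)$. For either step rule, this gives $y_k=\alpha_kAs_k+r_k$ with
$$\|r_k\|=O(\rho_k)\|g_k\|,\qquad\|r_k\|_\infty=O(\rho_k^2),\qquad\langle g_{k+1},s_k\rangle=O(\rho_k)\|g_k\|^2.\tag{11}$$
This applies for $k<K$. Therefore, for $k\le K$,
$$-\langle g_k,s_k\rangle=(1+O(\rho_{k-1}))\|g_k\|^2,\qquad\|s_k\|\ge(1-O(\rho_{k-1}))\|g_k\|.$$
It follows that either rule defines $\alpha_K$, and that
$$\alpha_k\langle As_k,s_k\rangle=(1+O(\rho_k+\rho_{k-1}))\|g_k\|^2,\qquad\frac1{2MD^2}\le\alpha_k\le2M.$$
So (11) holds for $k=K$ too. Since $\|As\|^2\le M\langle As,s\rangle$, we get $t_k\le4M$. Also $\langle s_k,y_k\rangle=(1+O(\rho_k+\rho_{k-1}))\|g_k\|^2$.

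Put $\omega_k=\langle g_{k+1},g_k\rangle/\|g_k\|^2$. Then $\omega_0=O(\rho_0)$. For $k\ge1$, the relation $g_k=\beta_{k-1}s_{k-1}-s_k$ gives
$$\omega_k\|g_k\|^2\approx\alpha_k\beta_{k-1}\langle s_k,As_{k-1}\rangle,$$
$$\alpha_{k-1}\langle s_k,As_{k-1}\rangle\approx\langle s_k,y_{k-1}\rangle\approx(\beta_{k-1}-t_{k-1}^2+\omega_{k-1})\|g_{k-1}\|^2,$$
with errors $O(\rho_k+\rho_{k-1}+\rho_{k-2})\|g_k\|^2$. Hence
$$\frac{\omega_k}{\alpha_k}=\frac{\beta_{k-1}}{t_{k-1}^2}\cdot\frac{\beta_{k-1}-t_{k-1}^2+\omega_{k-1}}{\alpha_{k-1}}+O(\rho_k+\rho_{k-1}+\rho_{k-2}).\tag{12}$$

Up to $O(\rho_k+\rho_{k-1})$, the Fletcher–Reeves and Dai–Yuan rules give $\beta_k=t_k^2$, and the other four give $\beta_k=t_k^2-\omega_k$. For Daniel's rule, use $\alpha_kH|_{x_{k+1}}s_k=y_k+O(\rho_k)\|g_k\|$. For these four rules, (12) shows that $\omega_k=O(\rho_k+\rho_{k-1}+\rho_{k-2})$. Since $b_{k+1}\langle q_{k+1},q_k\rangle=-\omega_k/\alpha_k$, all six rules satisfy, for $k\le K$,
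$$\beta_k=t_k^2+O(\rho_k+\rho_{k-1}+\rho_{k-2}),\qquad b_{k+1}\langle q_{k+1},q_k\rangle-b_k\langle q_k,q_{k-1}\rangle=O(\bar\rho_k).\tag{13}$$
Substitution in (2) gives
$$(-1)^k\|g_k\|p_k=-\frac{r_k}{\alpha_k}+\frac{t_{k-1}^2r_{k-1}}{\alpha_{k-1}}+(t_{k-1}^2-\beta_{k-1})As_{k-1}.$$
Thus $\|p_k\|=O(\bar\rho_k)$ and $\|g_k\|\|p_k\|_\infty=O(\bar\rho_k^2)$.

**Step 2: growth of the polynomials.** Fix $1\le k\le K+1$. By (4), $R_{k,j}/P_k$ is a sum of simple fractions whose residues have total modulus at most $1$. Let $Z$ consist of the zeros of $P_k$ and the points where
$$|R_{k,j}/P_k|>\|p_j\|^{-1/2}\quad\text{for some }j<k.$$
Boole's identity gives $|Z|\le4\sum_j\|p_j\|^{1/2}=O(\epsilon_1)\le\theta$.

Let $\Sigma=[\mu+\theta,L-\theta]$ and $S=\{\lambda\in\Sigma:|P_k(\lambda)|>C_*\}\setminus Z$, with $C_*$ to be chosen. Apply the function $\mathbf 1_S/P_k$ of $A$ to (3). This gives
$$\|\mathbf 1_S(A)q_0\|\le C_*^{-1}+\sum_j\|p_j\|^{1/2}=C_*^{-1}+O(\epsilon_1).$$
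The set $S$ has at most $Ck^2\le Cn^{1/5}$ components. If $|S|\ge\theta$ and $n$ is large, it therefore contains disjoint intervals of length $n^{-1/4}$ with total length at least $\theta/2$. Since $q_0=Aw/\|Aw\|+O(\rho_0)$, diffuseness then yields
$$\|\mathbf 1_S(A)q_0\|\ge M^{-2}(\kappa_\Sigma\theta/2)^{1/2}-O(\epsilon_1).$$
With $C_*=2M^2(\kappa_\Sigma\theta/2)^{-1/2}$ and $\epsilon_1$ small, the two bounds are incompatible. So $|S|<\theta$.

Consequently $|P_k|\le C_*$ on $[\mu,L]$ outside a set of measure $4\theta$. By Boole's identity again, $|R_{k,0}|\le4C_*/\theta$ outside a further set of measure $\theta$. By (5), $|R_{k,j}|\le C$ outside a set of measure $10\theta$. Remez's inequality now gives (7), because $R_{k,j}$ has degree less than $k-j$.

In particular, $1/b_k=R_{k,k-1}\le C$. This also excludes $g_{K+1}=0$. In that case (2) would hold with $q_{K+1}=0$, an arbitrary $b_{K+1}>0$ and the same formula for $p_K$, while the argument used only $\|q_{K+1}\|\le1$.

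**Step 3: the spectrum of $J_{K+1}$.** Let $z$ be $\mu-\theta$ or $L+\theta$, so that $E=(B-z)^{-1}$ is definite. Put
$$u_k=\langle Eq_k,q_k\rangle,\qquad\xi_k=\tfrac12-b_k\langle Eq_k,q_{k-1}\rangle.$$
Take the inner product of (2) with $Eq_k$ and with $E(b_{k+1}q_{k+1}-b_kq_{k-1})$. By (13), up to errors $O(\bar\rho_k+\|Vq_k\|)$,
$$(a_k-z)u_k=\xi_k+\xi_{k+1},\qquad b_{k+1}^2u_{k+1}-b_k^2u_{k-1}=(a_k-z)(\xi_{k+1}-\xi_k).\tag{14}$$
Multiply the second identity by $u_k$ and insert the first. It follows that
$$\mathcal I_k=\xi_k^2-b_k^2u_ku_{k-1}$$
changes by $O(\bar\rho_k+\|Vq_k\|)$ in step $k$. Since $\mathcal I_0=1/4$, (6) gives $\mathcal I_k\ge1/8$ for $k\le K+1$.

By Cauchy–Schwarz, $(\frac12-\xi_k)^2\le\xi_k^2-\mathcal I_k$, so $\xi_k\ge3/8$. Hence
$$\xi_k-b_k\sqrt{u_ku_{k-1}}\ge\frac1{16\xi_k},$$
and $\xi_k=O(1)$. Let $U=\operatorname{diag}(|u_k|^{1/2})$. By the first identity in (14), for small $\epsilon_1$ the matrix $\pm U(J_{K+1}-z)U$, with the sign of $E$, is strictly diagonally dominant with positive diagonal. Therefore
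$$\operatorname{spec}J_{K+1}\subset[\mu-\theta,L+\theta].\tag{15}$$
The zeros of $P_k$ and $R_{k,j}$ are eigenvalues of principal submatrices, so they lie in this interval too.

**Step 4: closing the induction.** By (15), $\alpha_k\ge1/a_k\ge1/(L+\theta)$. Together with $\alpha_k\le2M$, $t_k\le4M$, $b_{k+1}\ge1/C$ and (13), this puts $\alpha_k,t_k,b_{k+1},\beta_k$ in $[1/C,C]$ for $k\le K$.

The second identity in (4) gives the comparison in (8), because $\lambda-J_k$ is definite with eigenvalues $\asymp1$ in modulus. The third identity and the decay of inverses give the lower bound in (8). At $\lambda=0$ it reads $\|g_k\|/\|g_j\|\le Ce^{-(G_0-\eta)(k-j)}$.

Finally, $s_k=-\sum_{j\le k}\beta_j\cdots\beta_{k-1}g_j$, and (13) and (6) give $\beta_j\cdots\beta_{k-1}\le2\|g_k\|^2/\|g_j\|^2$. Summing a geometric series, we obtain
$$\|s_k\|\le C\|g_k\|,\qquad\|s_k\|_\infty\le C\|g_k\|\max_{j\le k}\|q_j\|_\infty\qquad(k\le K+1).$$
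None of these constants depends on $D$. Fixing $D$ larger than all of them proves (10) for $K+1$. The bounds (9) follow from Step 1, the last display and Proposition 1(b). ∎

## 5 Local convergence results

### 5.1 Estimates in the maximum norm

We now verify (6). Let $G_1=\max_{\operatorname{spec}A}G$, and consider the weights
$$\text{(I)}\quad W_k=e^{(G_1+2\eta)k},\qquad\qquad\text{(II)}\quad W_k=|P_k(\Lambda)|.$$
The second is used only when $G(\Lambda)\ge G_0+3\eta$. In the range of Proposition 2, both satisfy
$$\|P_k(A)\|_\infty\le CW_k,\qquad\|R_{k,j}(A)\|_\infty\le CW_k/W_j,\qquad W_j\le CW_k\qquad(j<k).\tag{16}$$
For (I), use (7) and Proposition 1(a). For (II), use (7), (8) and Proposition 1(c), noting that the polynomials are nondecreasing in modulus on $[L+\mu,\Lambda]$.

Put $m_k=\|g_k\|W_k$. Let $\iota=0$ if $V=0$, and $\iota=1$ otherwise. Diffuseness gives $\|w\|\ge1/C$, so for small $\delta$ we have $m_0\asymp\delta$, $\rho_0\le Cm_0$ and $\|q_0\|_\infty\le C$.

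**Proposition 3.** *For either weight there are $C_0$ and $\epsilon_2>0$ such that, in Proposition 2, condition (6) follows from*
$$\sum_{k\le K}\big(m_k^{1/2}+\iota n^{-1/2}W_k\big)\le\epsilon_2.\tag{17}$$
*In that case $\rho_k\le C_0m_k$ for $k\le K+1$, and $\|p_j\|_\infty\le Cm_jW_j$ for $j\le K$.*

*Proof.* Assume inductively that $\rho_k\le C_0m_k$ for $k\le K$. Then
$$\|Vq_k\|\le C\iota n^{-1/2}\|q_k\|_\infty\le CC_0\iota n^{-1/2}W_k,$$
so (6) holds if $\epsilon_2$ is small in terms of $C_0$. Since $m_{j-1}\le Cm_j$, (9) gives $\|p_j\|_\infty\le CC_0^2m_jW_j$. By (3) and (16),
$$\|q_k\|_\infty\le CW_k\Big(1+C_0^2\sum_{j<k}m_j\Big)\le2CW_k\qquad(k\le K+1).$$
Now (9) gives $\rho_{K+1}\le Cm_{K+1}$ with $C$ independent of $C_0$. Choose $C_0$ larger than this constant, and then choose $\epsilon_2$. ∎

For weight (I), (8) gives $m_k\le C\delta e^{(G_1-G_0+3\eta)k}$ as soon as (17) holds up to $k-1$. By induction, (17) therefore holds whenever $K\le n^{1/10}$ and
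$$\sum_{k\le K}\Big(\delta^{1/2}e^{(G_1-G_0+3\eta)k/2}+\iota n^{-1/2}e^{(G_1+2\eta)k}\Big)\le1/C.\tag{18}$$
In that case, for $k\le K$,
$$\|e_k\|_\infty\le C\delta e^{(G_1-G_0+3\eta)k},\qquad C^{-1}\delta e^{-(G_0+\eta)k}\le\|e_k\|\le C\delta e^{-(G_0-\eta)k}.\tag{19}$$

*Proof of Theorem 1.* Here $G_1=0$ and $\iota=0$. Take $\eta<\min(\epsilon,G_0)/4$. The sum in (18) is at most $C\delta^{1/2}$, so (19) applies with $K=\lfloor n^{1/10}\rfloor$. ∎

### 5.2 The Euclidean neighborhood

To continue beyond $K$, we need the ordinary local convergence of BH-CG.

**Proposition 4.** *If $\sqrt n\|e_K\|\le1/C$, then for any $s_K\ne0$ the subsequent BH-CG iterates satisfy $\|e_k\|\le Ce^{-(k-K)/C}\|e_K\|$.*

*Proof.* Put $\|e\|_A^2=\langle Ae,e\rangle$, and suppose that $\vartheta=\sqrt n\|e_k\|$ is small. The Newton step along $s_k$ differs by at most $C\vartheta\|e_k\|$ from the step that minimizes $\|e_k+\alpha s_k\|_A$. Hence
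$$\|e_{k+1}\|_A\le(1+C\vartheta)\|e_k\|_A,\qquad|\langle g_{k+1},s_k\rangle|\le C\vartheta\|e_k\|\|s_k\|.$$
If $\|e_{k+1}\|_A\le\frac12\|e_k\|_A$, then $\|e_{k+2}\|_A\le\frac34\|e_k\|_A$.

Otherwise $\|e_k\|\le C\|g_{k+1}\|$. Daniel's rule gives $|\beta_k|\|s_k\|\le C\|g_{k+1}\|$, so
$$-\langle g_{k+1},s_{k+1}\rangle\ge(1-C\vartheta)\|g_{k+1}\|^2,\qquad\|s_{k+1}\|\le C\|g_{k+1}\|.$$
The next step then reduces the $A$-norm by a fixed factor. In both cases $\|e_{k+2}\|_A\le(1-1/C)\|e_k\|_A$, and the argument can be repeated. ∎

### 5.3 Proof of Theorem 2

**(a)** Here $G_0-G_1\ge\Delta$ for a constant $\Delta>0$. Take $\eta=\Delta/8$ and $K=\lfloor\log n/(G_0+G_1)\rfloor$. Then
$$n^{-1/2}e^{(G_1+2\eta)K}\le n^{-1/C},\qquad\sqrt n\,e^{-(G_0-\eta)K}\le Ce^{-K/C}.$$
So (18) holds for small $\delta$ and large $n$. By (19), the claim holds for $k\le K$, and $\sqrt n\|e_K\|\le C\delta e^{-K/C}$. Proposition 4 gives the claim for $k>K$.

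**(b)** Now $G_1=G(\Lambda)\ge G_0+1/C$. Put $K=\lfloor\log n/(2G_1+6\eta)\rfloor$. For small $\eta$, both $e^{(G_1-G_0+3\eta)K}$ and $\sqrt n\,e^{-(G_0-\eta)K}$ are at most $Cn^{\sigma+\epsilon/2}$. Also $n^{-1/2}e^{(G_1+2\eta)K}\le n^{-1/C}$.

Thus (18) holds for large $n$. By (19), both $\max_{k\le K}\|e_k\|_\infty$ and $\sqrt n\|e_K\|$ are at most $C\delta n^{\sigma+\epsilon/2}$. Proposition 4 finishes the proof.

**(c)** Keep this $K$ and use weight (II). In the range of Proposition 2, (7) and (8) at $0$ and at $\Lambda$ give
$$m_k\ge C^{-1}e^{(G_1-G_0-2\eta)(k-j)}m_j\quad(j\le k),\qquad W_k\le Ce^{(G_1+\eta)k}.\tag{20}$$
Let $r_1$ be a small constant. Let $\ell$ be the first index with $m_\ell>r_1$, or $\ell=K$ if there is none before $K$. By (20) and induction, (17) holds up to $\ell-1$, and $\sum_{j<\ell}m_j\le Cr_1$.

We claim that $\|e_\ell\|_\infty\ge m_\ell/C$. This is clear if $\ell=0$, so let $\ell\ge1$. Write $\psi\cdot x=\sum\psi_\gamma x_\gamma$, so that $|\psi\cdot x|\le C\|x\|_\infty$ by Proposition 1(c). Since $\delta\le Cr_1$, condition (1) gives
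$$|\psi\cdot q_0|\ge\frac{\delta\Lambda}{M\|g_0\|}-C\delta\ge C^{-1}.$$
By (3), (8) and Proposition 3,
$$|\psi\cdot q_\ell|\ge W_\ell\Big(|\psi\cdot q_0|-C\sum_{j<\ell}m_j\Big)\ge C^{-1}W_\ell$$
when $r_1$ is small. This proves the claim.

Either $m_\ell>r_1$, or $\ell=K$ and (20) gives $m_\ell\ge C^{-1}\delta n^{\sigma-\epsilon/2}$ for small $\eta$. Part (c) follows with $r=r_1/C$. ∎

## 6 The Poisson problem

### 6.1 Proof of Theorem 3(a)

Smoothness and locality follow from the formula for $H|_x$. For the graph, join two pixels when their distance is at most twice the radius of the support of $h$.

For diffuseness we need a lower bound on the density of states. The argument adapts the approach of Wegner [19] and of Hislop and Müller [20].

Let $\nu(\zeta,\lambda)$ count the eigenvalues of $B$ that are at most $\lambda$. It is nondecreasing in each $\zeta_\gamma$, and $\nu(s\zeta,\lambda)=\nu(\zeta,s\lambda)$. We claim that for compact $\Sigma\subset(\mu,L)$,
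$$\mathbb E\big[\nu(\zeta,s\lambda)-\nu(\zeta,\lambda)\big]\ge C_\Sigma^{-1}n\log s\tag{21}$$
for $\lambda\in\Sigma$, all $s>1$ close to $1$, and large $N$.

By compactness, it suffices to treat $\lambda$ near a fixed $\lambda_0\in(\mu,L)$. At some point of $[0,1]^d$, the interval $(\lambda_0\varphi\zeta_-,\lambda_0\varphi\zeta_+)$ meets the range $[\tau^2,1]$ of $|\hat h|^2$. We can therefore choose a nonempty open set $\Omega\subset[0,1]^d$ and numbers $\vartheta>0$ and $v_-<v_+$ such that:

- on $\Omega$, we have $\varphi\zeta_-(1+\vartheta)\le v_-$ and $\varphi\zeta_+(1+\vartheta)^{-2}\ge v_+$;
- for all $\lambda$ near $\lambda_0$, the interval $(\lambda v_-,\lambda v_+)$ contains a fixed open interval that meets $[\tau^2,1]$.

Let $Q\subset N\Omega$ be a cube of pixels with side $R$. Suppose that the image equals a constant $\bar v$ on $Q$ and has arbitrary positive values outside. Up to a perturbation of rank $O(R^{d-1})$, $B$ is then the direct sum of a matrix independent of $\bar v$ and a circulant with eigenvalues $|\hat h(2\pi j/R)|^2/\bar v$. Raising $\bar v$ from $v_-$ to $v_+$ thus increases $\nu$ by at least $C_\Sigma^{-1}R^d-O(R^{d-1})$. Fix $R$ so that this is at least $1$.

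Freeze the variables outside $Q$ and regard $\nu$ as a function $F$ of those inside. Let $1<s\le1+\vartheta$, let $Y=[\zeta_-,\zeta_-(1+\vartheta)]^Q$, and let $m$ be the least integer with $s^m\zeta_-\ge\zeta_+(1+\vartheta)^{-2}$. Then $s^iY\subset[\zeta_-,\zeta_+]^Q$ for $i\le m$. By monotonicity, for $\zeta\in Y$,
$$1\le F(s^m\zeta)-F(\zeta)=\sum_{i<m}\big(F(s^{i+1}\zeta)-F(s^i\zeta)\big).$$
Integrating over $Y$ and changing variables gives
$$|Y|\le m\int_{[\zeta_-,\zeta_+]^Q}\big(F(s\zeta)-F(\zeta)\big)\,d\zeta.$$
Since $m\le C_\Sigma/\log s$, multiplying the variables in $Q$ by $s$ raises $\mathbb E\nu$ by at least $C_\Sigma^{-1}\log s$, whatever the other variables are. There are at least $n/C_\Sigma$ disjoint such cubes. Scaling them one after another, and then scaling the remaining variables, proves (21).

Divide $[\mu,L]$ into half-open cells of length $n^{-1/4}/3$. Changing one $\zeta_\gamma$ changes $\nu$ by at most $|\operatorname{supp}h|$. By the bounded differences inequality, with probability tending to one, $\nu$ is within $n^{2/3}$ of its mean at all cell endpoints. Since $V$ has bounded rank, each cell in $\Sigma$ then contains at least $n^{3/4}/C_\Sigma$ eigenvalues of $A$, for large $n$.

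Condition on $A$. If a cell $I$ contains $\nu_I$ eigenvalues, then $\|\mathbf 1_I(A)w\|^2$ has mean $\nu_I/(3n)$ and variance at most $C\nu_I/n^2$. By Chebyshev's inequality, all these quantities are within $n^{-1/3}$ of their means with probability $1-O(n^{-1/3})$. Every interval of length $n^{-1/4}$ in $\Sigma$ contains a cell, so diffuseness follows.

Finally, by Ball's cube slicing theorem [21], the density of $\psi\cdot w$ is at most $1/\sqrt2$. This gives the statement about (1). ∎

### 6.2 Proof of Theorem 3(b)

Let $D$ and $\delta_0$ be the constants of Proposition 2 and Theorem 1 for the problem without defect. We may assume that $\delta\le\delta_0$. Put the defect at pixel $0$, and let $\tilde h$ be row $0$ of $T$. For an error $e$, write $z=(Te)_0/c_*$. Then
$$\nabla f|_{\hat x+e}=\frac z{1+z}\,\tilde h+O(\|e\|_\infty)$$
for small $\|e\|_\infty$ and $z>-1$, uniformly in $c_*$.

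First run the iteration from $e_0=\xi\tilde h$ with *prescribed* coefficients $\alpha_j,\beta_j\in[1/D,D]$:
$$e_{j+1}=e_j-\alpha_jg_j+\frac{\alpha_j\beta_{j-1}}{\alpha_{j-1}}(e_j-e_{j-1}).$$
Suppose that $-1<z_j\le1$ and
$$\max(\|e_j\|_\infty,\|e_{j-1}\|_\infty)\le2c_*|z_j|/h_2.\tag{22}$$
Condition (22) holds for $j=0$. It implies
$$e_{j+1}=-\alpha_j\frac{z_j}{1+z_j}\tilde h+O(c_*|z_j|).$$
Fix $c_*$ small in terms of $D$ and the model. Then $z_{j+1}$ has the sign opposite to that of $z_j$, we have $|z_{j+1}|\ge3|z_j|$, and (22) holds for $j+1$.

Choose an even $k\ge2$ with $3^{-k}c_*/h_2\le\delta$. Increase $\xi$ from $0$ until either $z_k=1$ or $|z_j|=1/2$ for some $j<k$. Up to that moment $|z_j|\le3^{j-k}$, so the first alternative occurs, and $\xi\le\delta$. For this $\xi$ we have $z_j\in[-1/3,1]$ for $j\le k$, and $z_{k+1}\le-3$.

It remains to produce the coefficients. Take $w$ as in part (a) and set it to zero within graph distance $2k+10$ of pixel $0$. This changes $w$ by $O(n^{-1/2})$ in norm, so diffuseness persists for large $n$ with $\kappa_\Sigma$ halved. We allow for this halving when choosing $D$ and $\delta_0$. Let $\alpha_j,\beta_j\in[1/D,D]$ be the coefficients of BH-CG on the problem without defect, started with error $\delta w$, and choose $\xi$ as above.

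With these coefficients prescribed, the run on the defective problem from the error $\delta w+\xi\tilde h$ is the sum of the two runs just described, because their supports stay apart through step $k+1$. The part near pixel $0$ has bounded size and support, so it contributes $O(1/n)$ to each inner product and bilinear Hessian. The denominators in the BH-CG formulas are bounded below in terms of $\delta$ and $k$.

By induction on $j$, the true BH-CG coefficients and iterates differ from the prescribed ones by $O(1/n)$, the iterates in the maximum norm. Hence
$$(Tx_{k+1})_0\le-2c_*+O(1/n)<0$$
for large $n$, and $f$ is undefined at $x_{k+1}$. ∎

## 7 Conclusion

On homogeneous problems, BH-CG needs neither line search nor restarts to converge from an initial guess of fixed pixelwise accuracy, and it attains the Chebyshev rate in every pixel. A localized eigenvalue above $L+\mu$ changes this. The error grows in a few pixels while its root mean square still decreases at the Chebyshev rate. Neither exact line search nor another of the six rules prevents the growth, so on large images it is worth monitoring $\|g_k\|_\infty$ as well as the objective.

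Several questions remain. We have not treated the borderline $\Lambda=L+\mu$, spectra with gaps, or blurs that are not invertible, and our constants $\delta_0$ and $n_0$ are not explicit. The example uses counts bounded above and below, which excludes unmodified Poisson samples. Finally, Theorem 1 rules out superlinear behavior during the first $n^{1/10}$ iterations, but it does not decide the conjecture of [1] on superlinear convergence as $k\to\infty$ with $n$ fixed.
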